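# The Limits of the Harmonic Sieve: Tight Bounds for Learning Unions of Rectangles

Claude

*Autonomous unpublished manuscript*

## Abstract

Atıcı and Servedio asked whether their Generalized Harmonic Sieve (GHS) learns unions of $s$ arbitrary rectangles over $[b]^n$ in time $\mathrm{poly}(n,s,\log b)$. We show that it does not, determine its exponent up to a constant factor, and prove that no change of basis, booster or hypothesis class makes it polynomial. Let $r$ bound the dimension of the rectangles and put $B=\max\{4,\min\{b,r/\ln s\}\}$. We prove the following, with the lower bounds holding for all sufficiently large $B\le s$:

- GHS learns in time $\mathrm{poly}(n,\log b)\cdot(s/\epsilon)^{O(\log B)}$.
- An explicit union of rectangles forces $s^{\Omega(\log B)}$ stages, already for constant $\epsilon$.
- Every algorithm that uses its queries only for statistical estimates and list decoding has cost $s^{\Omega(\log B)}$ at inverse-polynomial $\epsilon$. This holds even if it adaptively chooses a new basis or code for every query. For $B\ge(\ln s)^{100}$, such algorithms need superpolynomial cost even to reach error $0.49$.

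The same methods give the tight exponent $\Theta(\log(1/p))$ for such algorithms on DNF under $p$-biased distributions. All the bounds are unconditional.

## 1 Introduction

### 1.1 Motivation

Jackson's Harmonic Sieve [Jac97] learns DNF formulae in polynomial time, under the uniform distribution with membership queries. It works because the parity functions have two properties at once. They contain a weak hypothesis for every small DNF under every distribution. They are also *list decodable*: few of them correlate with any given function, and those few can be found [GL89, KM93].

Over $[b]^n=\{0,\dots,b-1\}^n$ the counterpart of a DNF is a union of rectangles. Atıcı and Servedio [AS08] extended the sieve to this domain, using the list decoder of Akavia, Goldwasser and Safra [AGS03] for the characters of $\mathbb Z_b^n$. They proved that the resulting algorithm, GHS, is efficient for rectangles of low dimension. They then asked whether it runs in time $\mathrm{poly}(n,s,\log b)$ on all unions of $s$ rectangles, and suggested studying what its hypotheses can represent.

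There is a more general question behind theirs. Characters might simply be the wrong family for rectangles, and wavelets or some other code might do better. Can any list decodable family do over $[b]^n$ what parities do over the Boolean cube? We answer both questions in the negative.

### 1.2 Previous results

**Sieve algorithms.** Jackson's algorithm for $[b]^n$ takes time $\mathrm{poly}(s^{b\log\log b},n)$. With $N=n\log b$, the analysis in [AS08] gives polynomial time for majorities of $\mathrm{poly}(N)$ rectangles of dimension $O(\log N/\log\log N)$. For DNF under product distributions with marginals in $[p,1-p]$, Feldman's analysis [Fel12] gives time $\mathrm{poly}(n)(s/\epsilon)^{O(1/p)}$.

**Other uses of queries.** Beimel and Kushilevitz [BK98] exactly learn disjoint unions, and unions of $O(\log n)$ rectangles. Gheorghiu [Ghe26] recently gave an $n^{O(\log n/\log\log n)}$-time query algorithm for polynomial-size depth-three circuits. These include unions of polynomially many rectangles.

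**Lower bounds.** Some DNFs have no sparse Fourier approximation at small error [DETT10, Ghe26], and DNF is hard to learn from statistical queries [BFJ+94]. Neither fact is an obstacle to the sieve, which learns DNF nonetheless. Krause and Pudlák [KP97] give depth-three circuits that small thresholds of parities cannot compute exactly, but learning requires only approximation. Daniely and Vardi [DV21] prove conditional hardness for DNF under biased product distributions, without membership queries. We know of no earlier superpolynomial lower bound for the sieve on unions of rectangles.

### 1.3 Our techniques and results

Throughout, $s\ge2$ and
$$B=\max\{4,\ \min\{b,\ r/\ln s\}\}.$$
We begin with an upper bound. It comes from replacing the Fourier $\ell_1$ norm used in [AS08] by an $\ell_{2-\theta}$ norm.

**Theorem 1.1.** *GHS learns $s$-way Majority of $r$-way And of $b$-literals, and hence unions of $s$ rectangles of dimension $r$, in time $\mathrm{poly}(n,\log b)\cdot(s/\epsilon)^{O(\log B)}$.*

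Thus Jackson's exponent $b\log\log b$ becomes $O(\log b)$, and dimension $O(\log N)$ is handled in polynomial time. Our first main result shows that this exponent is the right one.

**Theorem 1.2.** *There is a constant $C$ with the following property. Let $s\ge C$, $C\le B\le 2^{s^{1/4}}$ and $n\ge rs$. Put $\eta=s^{-1/20}$ and $\gamma_0=s^{-(\ln B)/200}$. There is an explicit union $f$ of at most $s$ rectangles of dimension $r$ such that:*

1. *Some distribution $\mathcal D$ satisfies $|b^n\mathcal D(x)-1|\le\eta$ for every $x$, and $|\mathbf E_{\mathcal D}[f\overline{\chi_\alpha}]|\le\gamma_0$ for every character $\chi_\alpha$.*
2. *On $f$ with $\epsilon\le1/10$, GHS either fails to obtain a weak hypothesis or runs for at least $1/(2\gamma_0)$ stages.*
3. *Every real function $P\ne0$ with at most $S\le\gamma_0^{-1/2}$ nonzero Fourier coefficients satisfies*
$$\mathbf E\big[|P|\,\mathbf 1\{fP<0\}\big]\ge(1/2-\eta)\,\mathbf E|P|,\qquad \Pr[fP<0]\ge\frac1{3S}.$$

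In particular, when $n\ge rs$ and $n\log b=\mathrm{poly}(s)$, GHS is polynomial exactly when $B=O(1)$. Part 3 concerns representational power. Whatever its weights, a sum of polynomially many characters puts almost half of its mass on points where its sign is wrong.

Our second main result applies to the whole method. A *sieve algorithm* may repeatedly reweight the target and ask for its approximate correlations with all members of a list decodable family. It chooses each family adaptively, has unlimited computing power, and may output any hypothesis. Section 2.1 defines the model and its cost.

**Theorem 1.3.** *Fix $0<\delta\le1$. There are constants $C,c>0$ such that the following hold for unions of $s\ge C$ rectangles of dimension $r\le n$.*

1. *If $C\le B\le s$, every sieve algorithm that learns the class to error $s^{-\delta}$ has cost at least $s^{c\log B}$.*
2. *If $(\ln s)^{100}\le B\le s$, every sieve algorithm of cost at most $s^{c\log B/\log\log s}$ has error $1/2-o(1)$ with probability at least $0.99$, for some target and legal oracle.*

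Part 1 matches Theorem 1.1. The difficulty in proving it is that one sieve query answers exponentially many statistical queries, so the usual union bound is unavailable.

We index the targets by a secret $a$ and consider a very noisy copy $u$ of it. A function that correlates with the secret part of the target must, with noticeable probability, appear on a short list determined by $u$ alone. Given $u$, however, any fixed function is exponentially unlikely to have such a correlation. A union bound over the short list then suffices.

### 1.4 Organization

Section 2 contains definitions and tools. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3. Section 6 gives applications, and Section 7 states what our results leave open.

## 2 Preliminaries

### 2.1 The learning model

Targets map $[b]^n$ to $\{-1,1\}$, with $-1$ meaning True. A learner must output, with probability at least $2/3$, a Boolean hypothesis of error at most $\epsilon$ under the uniform distribution. Unmarked expectations are uniform, $\langle g,h\rangle=\mathbf E[g\bar h]$, and $\log$ has base two. The notation $o(1)$ refers to $s\to\infty$.

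Fix any constant $A\ge2$. The constants in Theorem 1.3 may depend on $A$.

**Definition 2.1.** A finite indexed family $H$ of complex functions with $\|h\|_2\le1$ is *$\Lambda$-list decodable* if the following holds. For every complex $g$ with $\|g\|_\infty\le1$ and every $0<\tau\le1$, at most $\Lambda\tau^{-A}$ members $h$ satisfy $|\langle g,h\rangle|\ge\tau$.

Every orthonormal basis is $1$-list decodable. A union of $\Lambda$ orthonormal bases, or any $\Lambda$ functions of norm at most one, is $\Lambda$-list decodable. No efficient decoder is required.

**Definition 2.2.** A *sieve algorithm of cost $T$* accesses $f$ only through at most $T$ adaptive queries $(\Phi,H)$. Here $\Phi:[b]^n\times\{-1,1\}\to\mathbb C$ satisfies $|\Phi|\le1$, and $H$ is $T$-list decodable. A *legal answer* gives, for every $h\in H$, a number within $1/T$ of
$$\mathbf E\big[\Phi(x,f(x))\,\overline{h(x)}\big].$$
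The algorithm may be randomized, and must succeed for all legal answers.

Taking $H=\{1\}$ gives a statistical query [Kea98]. Taking $H$ to be a Fourier basis gives the guarantee of the decoders in [KM93, AGS03], with unlisted coefficients reported as zero. The model therefore contains the Harmonic Sieve and GHS. It also contains algorithms that build a hypothesis from heavy Fourier coefficients alone [KST09, Fel12].

### 2.2 The functions we study

We use the terminology of [AS08]. A *basic $b$-literal* tests whether one variable lies in an interval, or in the complement of an interval. A *$b$-literal* applies such a test to $zx_i\bmod b$, for a fixed unit $z$. A *rectangle of dimension $r$* is an And of at most $r$ basic $b$-literals.

Literals entering the same gate use distinct variables, and Majority gates have no ties. A union of $s$ rectangles is a $(2s-1)$-way Majority of rectangles, obtained by adding $s-1$ copies of the constant True.

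### 2.3 Harmonic analysis over $[b]^n$

The characters $\chi_\alpha(x)=e^{2\pi i\,\alpha\cdot x/b}$ form an orthonormal basis. We write $\hat g(\alpha)=\langle g,\chi_\alpha\rangle$, and $|\alpha|$ for the number of nonzero coordinates of $\alpha$. Fourier coefficients multiply when functions of disjoint sets of variables are multiplied. A distribution $\mathcal D$ is *$\Delta$-smooth* if $b^n\mathcal D(x)\le\Delta$ for all $x$.

### 2.4 Additional tools: boosting and concentration

GHS uses the smooth booster of [Ser03], which has a parameter $0<\gamma\le1/2$. Put $M(z)=\min\{1,(1-\gamma)^{z/2}\}$ and $N_0=0$. Stage $j$ forms the distribution $\mathcal D_j\propto M(N_{j-1})$ and obtains a weak hypothesis $h_j$ with $\mathbf E_{\mathcal D_j}[fh_j]\ge2\gamma$. It then sets
$$N_j=N_{j-1}+fh_j-\frac{\gamma}{2+\gamma}.$$
The booster outputs $\mathrm{sign}(\sum_j h_j)$ once $\mathbf E[M(N_j)]<\epsilon$. We allow this expectation to be estimated within a factor of two. In GHS each $h_j$ has the form $\mathrm{Re}(e^{i\varphi}\chi_\alpha)$.

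**Theorem 2.3** ([AS08, Section 3]). *Suppose that every target has correlation at least $\gamma$ in modulus with some character, under every $\mathrm{poly}(1/\epsilon)$-smooth distribution. Then GHS learns in time $\mathrm{poly}(n,\log b,1/\epsilon,1/\gamma)$.*

Viewed as a sieve algorithm, GHS then has cost $\mathrm{poly}(1/\epsilon,1/\gamma)$.

**Lemma 2.4** (Discriminator lemma [HMP+93]). *If $f$ is the Majority of $\pm1$-valued functions $h_1,\dots,h_s$, then every distribution $\mathcal D$ has $|\mathbf E_{\mathcal D}[fh_i]|\ge1/s$ for some $i$.*

We also use the inequalities of Hoeffding and Azuma, and the following form of the Efron–Stein inequality. If $Z$ is a function of independent variables and $Z_j$ does not depend on the $j$th variable, then $\mathrm{Var}\,Z\le\sum_j\mathbf E(Z-Z_j)^2$.

## 3 A sharper analysis of GHS

We first bound a Fourier norm of a single literal.

**Lemma 3.1.** *Let $u$ be the $0/1$ indicator of a $b$-literal, let $q=\Pr[u=0]$, and let $0<\theta\le1/2$. Then $\sum_{\alpha\ne0}|\hat u(\alpha)|^{2-\theta}\le3q^{1-\theta}$.*

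**Proof.** Multiplication by a unit permutes the nonzero frequencies, so assume the literal is basic. Then $1-u$ is the indicator of a cyclic interval. Summing a geometric series gives, for $\alpha\neq0$,
$$|\hat u(\alpha)|\le\min\Big\{q,\ \frac1{2\min(\alpha,b-\alpha)}\Big\}.$$
The sum in question is therefore at most
$$2\int_0^\infty\min\{q,1/(2t)\}^{2-\theta}\,dt=q^{1-\theta}\Big(1+\frac1{1-\theta}\Big)\le 3q^{1-\theta}.\qquad\square$$

The next lemma turns such a bound into a weak hypothesis.

**Lemma 3.2.** *Let $u$ be real, with $|u|\le1$ and $\sum_\alpha|\hat u(\alpha)|^{2-\theta}\le V$, where $V\ge1$ and $0<\theta\le1/2$. If $\mathcal D$ is $\Delta$-smooth, then*
$$\max_\alpha|\mathbf E_{\mathcal D}[f\overline{\chi_\alpha}]|\ge\Big(\frac{|\mathbf E_{\mathcal D}[fu]|}{V\Delta}\Big)^{2/\theta}.$$

**Proof.** Put $g=b^n\mathcal Df$ and $\gamma=\max_\alpha|\hat g(\alpha)|$. We may assume $\gamma\le1$. Let $\nu=(2-\theta)/(1-\theta)$ be the exponent conjugate to $2-\theta$, so that $1-2/\nu\ge\theta/2$. Hölder's inequality and Parseval's identity give
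$$|\langle g,u\rangle|\le V\Big(\sum_\alpha|\hat g(\alpha)|^\nu\Big)^{1/\nu}\le V\gamma^{1-2/\nu}\|g\|_2^{2/\nu}\le V\Delta\gamma^{\theta/2}.\qquad\square$$

**Proof of Theorem 1.1.** Let $\mathcal D$ be $\Delta$-smooth. Each input to the Majority gate has the form $1-2R$, where $R$ is the indicator of an And. By Lemma 2.4, either $|\mathbf E_{\mathcal D}f|\ge1/(3s)$, or $|\mathbf E_{\mathcal D}[fR]|\ge1/(3s)$ for one such $R$. In the first case the constant character suffices.

In the second case put $L=\ln(3s\Delta)$. Smoothness gives $\mathbf ER\ge e^{-L}$, so the failure probabilities $q_i$ of the literals of $R$ sum to at most $L$. Take $\theta=1/\log B$. Each nonzero $q_i$ is at least $1/b$, and there are at most $r$ of them. Using concavity for the second bound,
$$\sum_iq_i^{1-\theta}\le\min\{b^\theta L,\ r^\theta L^{1-\theta}\}\le B^\theta L=2L.$$
Lemma 3.1 now gives
$$\sum_\alpha|\hat R(\alpha)|^{2-\theta}\le\prod_i(1+3q_i^{1-\theta})\le e^{6L}.$$
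By Lemma 3.2, some character has correlation at least $(3s\Delta)^{-14\log B}$. Apply Theorem 2.3. $\square$

## 4 A union of rectangles that defeats GHS

In this section we prove Theorem 1.2, taking $C$ sufficiently large. The idea is to remove the low-degree part of each rectangle by a small correction. The corrections form a martingale, so their sum is also small. Feldman [Fel11] similarly hid low-degree coefficients by reweighting, for a single Boolean conjunction.

### 4.1 Setting the stage

Let $p=\lceil b/B\rceil/b$, so that $1/B\le p\le2/B$, and let $z_i=\mathbf 1\{x_i<pb\}$. Let $w$ be the largest integer with $v:=(1-p)^w\ge1/s$. Then $w\le B\ln s\le r$ and $v\le2/s$. Let $t$ be the largest integer with $(1-v)^t\ge1/2$. Then $t\le s$.

Take $t$ disjoint blocks of $w$ variables, and let $R_j=\prod_i(1-z_i)$, with the product over block $j$. Our target is the union of these rectangles:
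$$f=2\prod_{j=1}^t(1-R_j)-1.$$
The choice of $t$ gives $0\le\mathbf Ef\le v/(1-v)\le4/s$.

**Lemma 4.1.** *For each $R=R_j$ there is a real function $Q$ of the same variables such that*
$$\mathbf EQ=v,\qquad\|Q-v\|_\infty\le s^{-0.7},\qquad|\hat R(\alpha)-\hat Q(\alpha)|\le\gamma_0^2\quad\text{for all }\alpha.$$

**Proof.** Define $R^{(\tau)}=\prod_i\big(1-p-\tau(z_i-p)\big)$. Its Fourier coefficients are $\tau^{|\alpha|}\hat R(\alpha)$. For $0\le\tau\le1/10$, since $p\le1/10$,
$$0\le R^{(\tau)}\le e^{-0.9pw}\le v^{0.9(1-p)}\le2s^{-0.8}.$$

Put $d=\lfloor(\ln s)/50\rfloor$ and $\tau_l=l/(10d)$ for $0\le l\le d$. Let $\lambda_l$ be the Lagrange coefficients that extrapolate from these nodes to $1$. Thus $\sum_l\lambda_l\tau_l^k=1$ for $0\le k\le d$, and
$$\sum_l|\lambda_l|\le\sum_l\frac{(10d)^d}{l!\,(d-l)!}\le(20e)^d\le s^{0.08}.$$

Set $Q=\sum_l\lambda_lR^{(\tau_l)}$. Then $|Q|\le2s^{-0.72}$, which gives the second claim. The coefficients of $Q$ and $R$ agree when $|\alpha|\le d$, which in particular gives the first.

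For $|\alpha|>d$ we have $|\hat R(\alpha)|\le p^{d+1}$, because every Fourier coefficient of $z_i$ has modulus at most $p$. Hence
$$|\hat R(\alpha)-\hat Q(\alpha)|\le\big(1+(20e)^d10^{-d}\big)p^{d+1}\le(12/B)^{d+1}\le B^{-(\ln s)/100}=\gamma_0^2.\qquad\square$$

### 4.2 No character correlates with $f$ under a nearly uniform distribution

**Proof of Theorem 1.2, part 1.** Put $W_j=(1-v)^{t-j}\prod_{i<j}(1-R_i)$. This function lies in $[0,1]$ and depends only on the blocks before $j$. Telescoping gives
$$f=\mathbf Ef-2\sum_j(R_j-v)W_j.$$
With $Q_j$ from Lemma 4.1, define
$$\psi=-2\sum_j(R_j-Q_j)W_j,\qquad Y=\sum_j(Q_j-v)W_j.$$
Then $\psi-f=2Y-\mathbf Ef$, and in particular $|\psi-f|\le s$ everywhere. The two factors in each summand of $\psi$ use disjoint variables, so $|\hat\psi(\alpha)|\le2s\gamma_0^2$ for all $\alpha$.

The partial sums of $Y$ form a martingale with at most $s$ increments, each bounded by $s^{-0.7}$. Azuma's inequality gives
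$$\Pr[|Y|>\eta/10]\le2\exp(-s^{0.3}/200)\le2\gamma_0^2,$$
where the last step uses $B\le2^{s^{1/4}}$.

Let $\psi'$ equal $f$ on this event and $\psi$ elsewhere. Then $|\psi'-f|\le\eta/5+4/s\le\eta/4$ everywhere, and $|\widehat{\psi'}(\alpha)|\le4s\gamma_0^2$. Define
$$\mathcal D(x)=\frac{f(x)\psi'(x)}{b^n\,\mathbf E[f\psi']}.$$
Since $f\psi'\in[1-\eta/4,1+\eta/4]$, we have $|b^n\mathcal D-1|\le\eta$. Finally,
$$|\mathbf E_{\mathcal D}[f\overline{\chi_\alpha}]|=\frac{|\widehat{\psi'}(\alpha)|}{\mathbf E[f\psi']}\le8s\gamma_0^2\le\gamma_0,$$
because $\gamma_0\le s^{-2}$ for large $B$. $\square$

### 4.3 Consequences for GHS and its hypotheses

The booster need not ever construct $\mathcal D$, so part 2 requires a further argument.

**Proof of Theorem 1.2, part 2.** Put $\kappa=-\frac12\ln(1-\gamma)\le\gamma$, so that $M(z)=e^{-\kappa z^+}$, where $z^\pm=\max\{\pm z,0\}$. Define $U(z)=e^{-\kappa z}$ for $z\ge0$ and $U(z)=1-\kappa z$ for $z<0$. Then $U'=-\kappa M$, and $U''\le\kappa^2M$ away from zero. For $|y|\le5/4$, Taylor's formula gives
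$$U(z+y)\le U(z)-\kappa M(z)y+\tfrac{25}{32}e^{5/8}\kappa^2M(z)\le U(z)-\kappa M(z)\big(y-\tfrac32\gamma\big).$$

Suppose that every stage obtains its weak hypothesis. The increment $N_j-N_{j-1}$ is bounded by $5/4$ and has mean at least $3\gamma/2$ under $\mathcal D_j$. So $\mathbf E[U(N_j)]$ never increases, and
$$\mathbf E[\kappa N_j^-]\le\mathbf E[U(N_j)]\le1.$$

If the booster stops after stage $T$, then $\mathbf E[M(N_T)]<1/4$. Jensen's inequality gives $\mathbf E[\kappa N_T^+]\ge\ln4$. Since $\eta\le1/20$,
$$\mathbf E_{\mathcal D}[\kappa N_T]\ge(1-\eta)\ln4-(1+\eta)\ge1/4.$$
On the other hand, part 1 gives $\mathbf E_{\mathcal D}[N_T]\le T\gamma_0$. As $\kappa\le1/2$, it follows that $T\ge1/(2\gamma_0)$. $\square$

The last step of the next proof is in the spirit of Servedio and Viola's bound for the inner product function [SV12].

**Proof of Theorem 1.2, part 3.** Every coefficient of $P$ has modulus at most $\mathbf E|P|$. By part 1,
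$$\mathbf E[fP]\le|\mathbf E_{\mathcal D}[fP]|+\eta\,\mathbf E|P|\le(S\gamma_0+\eta)\,\mathbf E|P|\le2\eta\,\mathbf E|P|.$$
The first inequality follows from the identity $\mathbf E[|P|\mathbf 1\{fP<0\}]=(\mathbf E|P|-\mathbf E[fP])/2$. The second follows from the first, since $\|P\|_\infty\le S\,\mathbf E|P|$. $\square$

## 5 Lower bounds for all sieve algorithms

We first give a general criterion for hardness. We then construct two unions of rectangles that meet it.

### 5.1 Block functions

Take $k$ disjoint blocks of $m$ variables, and a number $p\le1/4$ such that $pb$ is a positive integer. Give variable $i$ the *color* $+1$ if $x_i<pb$ and the color $-1$ if $x_i\ge b-pb$. Otherwise leave it uncolored.

Call $x$ *crowded* if some block has at least two colored variables. The crowded points form a union of at most $2km^2$ rectangles of dimension two. For uncrowded $x$, let $y_\beta(x)$ be the color appearing in block $\beta$, or $0$ if there is none. Let $I(x)$ be the support of $y(x)$.

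Given $F:\{-1,0,1\}^k\to\{-1,1\}$, its *block function* $f$ is True on crowded points and equals $F(y(x))$ elsewhere. The device of encoding an index by a rare event, and giving invalid encodings a fixed label, appears in [DV21].

For a set $I$ of blocks, let $F_I:\{-1,1\}^I\to\{-1,1\}$ be the restriction of $F$ to vectors with support $I$. Write $\widehat{F_I}(J)$ for its Boolean Fourier coefficients.

**Definition 5.1.** $F$ has *gap $d$* if $\widehat{F_I}(J)=0$ whenever $J\subseteq I$ and $0<|J|<d$.

For $a\in\{-1,1\}^{km}$, obtain $f_a$ from $f$ by replacing $x_i$ with $b-1-x_i$ whenever $a_i=-1$. This multiplies the color of variable $i$ by $a_i$, and it maps rectangles to rectangles of the same dimension. Put
$$f_0=\mathbf E_af_a,\qquad g_a=(f_a-f_0)/2.$$
Then $|g_a|\le1$, and $g_a$ vanishes on crowded points. If $x$ is uncrowded, $I=I(x)$, and $i_\beta$ is the colored variable in block $\beta$, then
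$$g_a(x)=\frac12\sum_{\emptyset\ne J\subseteq I}\widehat{F_I}(J)\prod_{\beta\in J}a_{i_\beta}y_\beta(x).\tag{1}$$

### 5.2 No list decodable family detects the secret

The following lemma is the main step in the proof of Theorem 1.3.

**Lemma 5.2.** *Let $F$ have gap $d$, where $1\le d\le k\le dm^{1/4}$ and $m$ is sufficiently large in terms of $A$. Put $\gamma=m^{-d/10}$. For every $\Lambda$-list decodable family $H$ and uniformly random $a$,*
$$\Pr_a\big[\exists h\in H:\ |\langle g_a,h\rangle|\ge\gamma\big]\le\Lambda e^{-d\sqrt m/8}.$$

**Proof.** Put $\rho=m^{-1/8}$. Obtain $u$ from $a$ by flipping each sign independently with probability $(1-\rho)/2$. The joint distribution of $(a,u)$ is symmetric.

*Step 1: given $u$, a fixed function rarely correlates with $g_a$.* Fix $u$, and draw $a,a'$ independently from the conditional distribution. Let $e_\beta$ be the average of $a_ia'_i$ over block $\beta$.

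Given that $x$ is uncrowded with support $I$, the positions $i_\beta$ and colors $y_\beta$ are uniform and independent. So (1) gives
$$\langle g_a,g_{a'}\rangle=\frac14\sum_I\Pr[x\text{ uncrowded},\ I(x)=I]\sum_{J\subseteq I,\ |J|\ge d}\widehat{F_I}(J)^2\prod_{\beta\in J}e_\beta.$$
By Parseval's identity, the bound $|e_\beta|\le1$, and the arithmetic–geometric mean inequality,
$$|\langle g_a,g_{a'}\rangle|\le\max_{|J|=d}\Big(\frac1d\sum_{\beta\in J}|e_\beta|\Big)^d.$$

The signs $a_ia'_i$ are independent with mean $\rho^2$. For fixed $J$ and fixed signs $\zeta_\beta$, Hoeffding's inequality gives
$$\Pr\Big[\frac1d\sum_{\beta\in J}\zeta_\beta e_\beta>2\rho^2\Big]\le e^{-md\rho^4/2}=e^{-d\sqrt m/2}.$$
There are at most $3^k$ choices of $(J,\zeta)$. Hence, except with probability $\xi=3^ke^{-d\sqrt m/2}$,
$$|\langle g_a,g_{a'}\rangle|\le(2\rho^2)^d\le\gamma^2/2.\tag{2}$$

Now fix $h\in H$. Let $\mathcal E$ be the set of $a$ with $|\langle g_a,h\rangle|\ge\gamma$, and suppose that $\sigma=\Pr[a\in\mathcal E\mid u]$ is positive. Choose unit complex numbers $\omega_a$ with $\omega_a\langle g_a,h\rangle\ge0$. By Cauchy–Schwarz and (2), with all expectations conditioned on $u$,
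$$\gamma^2\le\big\|\mathbf E[\omega_ag_a\mid a\in\mathcal E]\big\|_2^2\le\mathbf E\big[|\langle g_a,g_{a'}\rangle|\ \big|\ a,a'\in\mathcal E\big]\le\frac{\gamma^2}2+\frac\xi{\sigma^2}.$$
Therefore, for every $u$ and $h$,
$$\Pr\big[|\langle g_a,h\rangle|\ge\gamma\ \big|\ u\big]\le\sqrt{2\xi}/\gamma.\tag{3}$$

*Step 2: a short list depending only on $u$.* For each $x$, the real function $a\mapsto g_a(x)$ depends on at most $k$ signs. Write it as $\sum_Sc_S(x)\prod_{i\in S}a_i$, and define
$$G_u(x)=\rho^k\sum_S\rho^{-|S|}c_S(x)\prod_{i\in S}u_i.$$
In one sign variable, replacing $c+c'u_i$ by $c+c'u_i/\rho$ increases the supremum norm by a factor of at most $1/\rho$. Doing this for at most $k$ variables shows that $\|G_u\|_\infty\le1$. Also, $\mathbf E[G_u\mid a]=\rho^kg_a$.

Put $\tau=\rho^k\gamma/2$ and $\mathcal L(u)=\{h\in H:|\langle G_u,h\rangle|\ge\tau\}$. List decodability gives $|\mathcal L(u)|\le\Lambda\tau^{-A}$.

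Suppose that $|\langle g_a,h\rangle|\ge\gamma$. Given $a$, the quantity $|\langle G_u,h\rangle|$ is at most $1$ and has mean at least $2\tau$. Consequently
$$\Pr[h\in\mathcal L(u)\mid a]\ge\tau.\tag{4}$$

*Step 3: comparing the two bounds.* Let $\pi$ be the probability in the statement. Consider the event that some $h\in\mathcal L(u)$ has $|\langle g_a,h\rangle|\ge\gamma$. By (4), its probability is at least $\pi\tau$. By (3) and a union bound over $\mathcal L(u)$, it is at most $\Lambda\tau^{-A}\sqrt{2\xi}/\gamma$. Both $\tau$ and $\gamma$ are at least $m^{-k}$, so
$$\pi\le\Lambda m^{(A+3)k}e^{-d\sqrt m/4}\le\Lambda e^{-d\sqrt m/8}.$$
The last inequality uses $k\le dm^{1/4}$ and the assumption that $m$ is large. $\square$

The standard adversary argument for statistical queries [Kea98, BFJ+94] now applies.

**Corollary 5.3.** *Under the hypotheses of Lemma 5.2, consider a sieve algorithm of cost $T\le1/(2\gamma)$. For some $a$ and some legal oracle, its error on $f_a$ is at least*
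$$\frac{1-\mathbf E|f_0|}2-\gamma$$
*with probability at least $0.99$.*

**Proof.** Write each query function as $\Phi(x,y)=\Phi_0(x)+y\Phi_1(x)$, where $|\Phi_1|\le1$. Its *default answer* is $(\langle\Phi_0+\Phi_1f_0,h\rangle)_{h\in H}$. The oracle gives this answer whenever it is legal, and the exact answer otherwise.

The default answer differs from the exact one by $2\langle g_a,\overline{\Phi_1}h\rangle$. The family $(\overline{\Phi_1}h)_{h\in H}$ is again $T$-list decodable. By Lemma 5.2, the default answer to a fixed query is illegal for at most a $Te^{-d\sqrt m/8}$ fraction of secrets.

Fix the algorithm's coins and run it on default answers. This determines at most $T$ queries and a hypothesis $h^*$, all independent of $a$. Apply Lemma 5.2 also to the family $\{h^*\}$. Except for a fraction $(T^2+1)e^{-d\sqrt m/8}\le0.01$ of secrets, the actual run outputs $h^*$ and $|\langle g_a,h^*\rangle|<\gamma$. In that case
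$$\Pr[h^*\ne f_a]=\frac{1-\langle f_0,h^*\rangle}2-\langle g_a,h^*\rangle\ge\frac{1-\mathbf E|f_0|}2-\gamma.$$
Average over the coins and fix a suitable $a$. $\square$

### 5.3 The tight bound

**Proof of Theorem 1.3, part 1.** Set
$$k=\lfloor(\delta/3)\log s\rfloor,\qquad m=\lfloor B^{1/3}\rfloor,\qquad p=\lfloor b/(2m)\rfloor/b.$$
Let $F(y)$ be True if some $y_\beta$ is zero, and let $F(y)=\prod_\beta y_\beta$ otherwise. This function has gap $k$.

Its block function is the union of the crowded points and the following rectangles:

- For each block, the rectangle on which that block has no colored variable.
- For each $c\in\{-1,1\}^k$ with $\prod_\beta c_\beta=-1$, the rectangle on which, for every $\beta$, no variable of block $\beta$ has color $-c_\beta$.

There are at most $2km^2+k+2^{k-1}\le s$ rectangles in all. Their dimension is at most $km\le r$.

The function $f_0$ is zero when every block has exactly one colored variable, and is $-1$ otherwise. Since $1/2\le2pm\le1$,
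$$1-\mathbf E|f_0|=\big(2pm(1-2p)^{m-1}\big)^k\ge(2e)^{-k}\ge6^{-k}.$$
By Corollary 5.3, an algorithm of cost at most $m^{k/10}/2$ can be forced to have error at least
$$6^{-k}/2-m^{-k/10}>8^{-k}\ge s^{-\delta}.$$
Finally, $m^{k/10}/2=s^{\Omega(\log B)}$. $\square$

### 5.4 Hardness of weak learning

The preceding target depends on its secret only on a small set. To make $f_0$ small almost everywhere, we take a random DNF in the style of Talagrand [Tal96] and close it under the action of a linear code.

**Proof of Theorem 1.3, part 2.** Set
$$\ell=\Big\lfloor\frac{\ln s}{34}\Big\rfloor,\quad k=\ell^7,\quad d=\Big\lfloor\frac{\ell}{\log(k+1)}\Big\rfloor,\quad m=\lfloor B^{1/3}\rfloor,\quad p=\frac1b\Big\lfloor\frac b{2m\ell^4}\Big\rfloor.$$
The assumptions on $B$ give $k\le m^{1/4}$, $km\le r$ and $\ell^{-4}/2\le2pm\le\ell^{-4}$.

A random point is crowded with probability at most $k(2pm)^2/2=o(1)$. Conditioned on being uncrowded, its support $I$ contains each block independently, with probability
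$$\frac{2pm}{1-2p+2pm}\in[\ell^{-4}/3,\ \ell^{-4}].$$
Below, $I$ has this distribution. Thus $\mathbf E|I|\le\ell^3$, and $|I|\ge\ell^3/4$ with probability $1-o(1)$.

*The construction.* Choose $v_1,\dots,v_k\in\mathbb F_2^\ell$ so that no nonempty set of fewer than $d$ of them sums to zero. The usual greedy choice works, because each step excludes at most $(k+1)^{d-2}<2^\ell$ vectors. Let
$$\mathcal C=\big\{\big((-1)^{z\cdot v_\beta}\big)_{\beta\le k}:z\in\mathbb F_2^\ell\big\}.$$

Put $\theta=32/\ell^2$. Draw independent pairs $(J_1,w_1),\dots,(J_t,w_t)$, with $t$ to be chosen below. Each $J_j$ contains every block independently with probability $\theta$, and each $w_j$ is uniform in $\{-1,1\}^k$.

A pair $(J,w)$ *accepts* $y$ if some $c\in\mathcal C$ satisfies $y_\beta\in\{0,c_\beta w_\beta\}$ for all $\beta\in J$. Let $F(y)$ be True when some pair accepts $y$. Its block function is a union of at most $t2^\ell+2km^2$ rectangles of dimension $km$.

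Every $F_I$ is invariant under multiplication by $\mathcal C$. Hence $\widehat{F_I}(J)=0$ unless $\sum_{\beta\in J}v_\beta=0$, and so $F$ has gap $d$. It remains to choose $t$ so that a typical $F_I$ is nearly balanced.

*The acceptance probability concentrates.* A pair $(J,w)$ accepts exactly the fraction
$$\mu(I,J)=|\mathcal C_{I\cap J}|\,2^{-|I\cap J|}$$
of the vectors with support $I$, where $\mathcal C_{I\cap J}$ is the projection of the code. This is also the probability, over $w$, that it accepts any fixed such vector. Put $q(I)=\mathbf E_J[\mu]$ and $q_2(I)=\mathbf E_J[\mu^2]$. Since $1\le|\mathcal C_{I\cap J}|\le2^\ell$,
$$q(I)\ge(1-\theta/2)^{|I|},\qquad q(I)\le\frac{q_2(I)}{q(I)}\le4^\ell\Big(\frac{1-3\theta/4}{1-\theta/2}\Big)^{|I|}\le4^\ell e^{-\theta|I|/4}.\tag{5}$$
The last expression is $o(1)$ when $|I|\ge\ell^3/4$.

Adding a new block $\beta$ to $I$ leaves $\mu$ unchanged if $\beta\notin J$, and multiplies it by $1$ or $1/2$ otherwise. The event $\beta\in J$ is independent of the old value of $\mu$. So $q$ changes by a factor in $[1-\theta/2,1]$, and $\ln q$ changes by at most $\theta$. Comparing $I$ with $I\setminus\{\beta\}$ in the Efron–Stein inequality gives
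$$\mathrm{Var}(\ln q(I))\le\theta^2\,\mathbf E|I|=o(1).$$

Put $q_0=\exp(\mathbf E\ln q(I))$. With probability $1-o(1)$, both $q(I)=(1+o(1))q_0$ and $|I|\ge\ell^3/4$ hold. Call such an $I$ *typical*. By (5), we have $q_0=o(1)$ and $q_0\ge e^{-32\ell}$.

Take $t=\lceil(\ln2)/q_0\rceil$. The number of rectangles is then at most $e^{33\ell}+2km^2\le s$.

*Balance.* Fix a typical $I$, and let $Z$ be the fraction of inputs on which $F_I$ is False. Over the choice of the pairs,
$$\mathbf EZ=(1-q(I))^t=1/2+o(1).$$
Removing pair $j$ changes $Z$ by at most $\mu(I,J_j)$. The Efron–Stein inequality and (5) give
$$\mathrm{Var}\,Z\le t\,q_2(I)=t\,q(I)\cdot\frac{q_2(I)}{q(I)}=o(1).$$
These estimates are uniform over typical $I$. Hence some choice of the pairs has $\mathbf E_I|\widehat{F_I}(\emptyset)|=o(1)$. For this choice $\mathbf E|f_0|=o(1)$.

By Corollary 5.3, error $1/2-o(1)$ can be forced at every cost up to $m^{d/10}/2=s^{\Omega(\log B/\log\log s)}$. $\square$

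## 6 Applications

### 6.1 DNF under biased product distributions

Definitions 2.1 and 2.2 make sense under any known distribution. We apply them to the distribution on $\{0,1\}^n$ in which each bit is independently $1$ with probability $p\le1/2$.

**Corollary 6.1.** *Under this distribution, $s$-term DNF is learnable with membership queries in time $\mathrm{poly}(n)(s/\epsilon)^{O(\log(1/p))}$, by a sieve algorithm. Conversely, fix $0<\delta\le1$. For large $s$, sufficiently small $p\ge s^{-1/3}$ and $n\ge(\log s)/p$, every sieve algorithm with error $s^{-\delta}$ has cost $s^{\Omega(\log(1/p))}$.*

**Proof.** Use the orthonormal product basis. A literal that fails with probability $q\ge p$ has one nonconstant coefficient, of modulus $\sqrt{q(1-q)}$. It therefore satisfies the bound of Lemma 3.1. The argument of Section 3, with $1/p$ in place of $b$, gives a basis function of correlation $\gamma\ge(s\Delta)^{-O(\log(1/p))}$ under every reweighting of density at most $\Delta$.

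The decoder of [KST09] estimates all coefficients of a bounded function to any accuracy $\tau$ in time $\mathrm{poly}(n,1/\tau)$, for every product distribution. So we can find such a basis function, losing a constant factor in $\gamma$. Clipping it at $\pm2\Delta/\gamma$ loses at most $\gamma/2$ in correlation, since its second moment is one. Rescaling gives a bounded weak hypothesis with advantage $\gamma^2/(4\Delta)$, which we boost as before.

For the lower bound, repeat Section 5.3 with $m=\lfloor1/(2p)\rfloor$, replacing each variable by a pair of bits. A one in the first bit has color $+1$, and a one in the second has color $-1$. A point is crowded if some block contains two ones. The secret swaps bits within pairs.

Formula (1), the conditional independence of positions and colors, and the bound on the number of terms are unchanged. A block contains exactly one one with probability $2mp(1-p)^{2m-1}\ge1/(2e)$. So the same proof applies. $\square$

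### 6.2 Spectral concentration fails in every basis

Mansour [Man94] conjectured that a DNF has $99\%$ of its Fourier weight on polynomially many coefficients. For unions of rectangles the analogous statement is false in every orthonormal basis.

**Corollary 6.2.** *Let $n\ge r$ and $(\ln s)^{100}\le B\le s$. For every orthonormal basis of the functions on $[b]^n$, some union of $s$ rectangles of dimension $r$ has only $o(1)$ of its squared norm on its $s^{c\log B/\log\log s}$ largest coefficients. Here $c>0$ is an absolute constant.*

**Proof.** Use the target of Section 5.4. By Lemma 5.2, some $a$ makes every coefficient of $g_a$ smaller than $\gamma$ in modulus. The projection of $f_a=f_0+2g_a$ onto any set of at most $1/\gamma$ basis functions has norm at most $\|f_0\|_2+2\sqrt\gamma=o(1)$. $\square$

### 6.3 Membership queries are stronger than list decoding

Take $n=r=s=b$ to be a power of two, and let $\epsilon=1/n$. A basic $b$-literal is a CNF with $O(\log b)$ clauses in the bits of its variable. So the targets are depth-three circuits of polynomial size. By [Ghe26, Theorem 1.2], such circuits can be learned to inverse-polynomial error with membership queries in time $n^{O(\log n/\log\log n)}$.

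By Theorems 1.1 and 1.3, the optimal cost of a sieve algorithm for the same task is $n^{\Theta(\log n)}$. Hence no choice of codes and boosters can match that algorithm.

## 7 Conclusions and future work

GHS does not learn arbitrary unions of rectangles in polynomial time. Its exponent is $\Theta(\log B)$. For $B\le s$ and inverse-polynomial error, no other sieve algorithm improves this exponent by more than a constant factor. As Section 6.3 shows, these lower bounds do not extend to unrestricted uses of membership queries.

Two questions about the method remain. First, at constant error our bound for general sieve algorithms loses a factor of $\log\log s$ in the exponent, although our bound for GHS does not. We do not know whether this loss is necessary.

Second, we have answered the representational question of [AS08] only in part. Theorem 1.2 rules out error below $1/(3S)$ for signs of sums of $S$ characters. It also rules out any constant advantage when errors are weighted by confidence. It does not exclude a sparse sum whose sign has small constant error and whose values are very large where it errs. Lower bounds of that type have recently appeared for the inner product function [IP26]. Do they also hold for unions of rectangles?
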